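# Analog Neural Nets with Gaussian Noise and Bounded Weights Trade Automaton Size for Input Length

Claude

*Autonomous unpublished manuscript*

Maass and Sontag proved that a recurrent analog neural net with gaussian noise eventually fails on every language that is not definite. We study how long this failure can be postponed. Our nets have $n$ neurons, recurrent weights in $[-1,1]$, unrestricted biases, and unit gaussian noise before the activation. They may spend a fixed number of steps on each letter. For every nontrivial regular language with a neutral word and all large $n$, the greatest attainable input length is $\exp(\Theta(n^3/\log s))$. Here $s$ is the size of the smallest bounded-error probabilistic automaton for the language, and the constants depend only on the activation function and the alphabet. For a nonregular language with a neutral word, this length is $\exp(O(n^3/\log n))$ for infinitely many $n$, and we give a language that attains this bound.

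## 1 Introduction

Maass and Sontag (1999) showed that analog neural nets with gaussian noise recognize only definite languages, in which membership depends on a suffix of bounded length. Their theorem concerns nets that must be correct on words of every length. They also observed that a recurrent circuit can be protected for any bounded time by scaling up its weights. This leaves open what a net of given size and given weights can achieve.

We answer this question for a class of regular languages that includes all group languages. On inputs of length $T$, a net with $n$ neurons and bounded weights is no better at these languages than a probabilistic automaton with $O(n^3/\log T)$ bits of memory (section 2). Up to a constant factor, all of this memory can be used, however complicated the transitions of the automaton are, once $n$ is large (section 3).

We first fix the model. Let $U$ be a finite alphabet. Let $\sigma:\mathbb R\to[-1,1]$ be a measurable function with limits $\pm1$ at $\pm\infty$, such as $\tanh$, the sign function, or $\mathrm{sat}(v)=\max(-1,\min(v,1))$. A net with $n$ neurons has states in $[-1,1]^n$. On the input symbol $u$ it makes the transition

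$$x_{t+1}=\sigma(Wx_t+h_u+V_t),\tag{1.1}$$

where the $V_t$ are independent standard gaussian vectors. We call $Wx_t+h_u$ the *drive*. As in Maass and Sontag (1999), each letter is followed by $\kappa-1$ copies of a blank symbol, where $\kappa\ge1$ is fixed for the net. The net has an initial state and a measurable set of accepting states.

The net *recognizes $L$ up to length $T$* if it classifies each word of length at most $T$ correctly with probability at least $2/3$. Let $T_n(L)$ be the supremum of such $T$ over all nets with $n$ neurons and $|W_{ij}|\le1$. The biases $h_u$ and the number $\kappa$ are unrestricted.

A *probabilistic automaton* consists of a finite state set, an initial distribution, a stochastic matrix for each letter, and an acceptance probability for each state. Let $s(L)$ be the least number of states of such an automaton that decides $L$ with error at most $1/4$ on every word. Define $s(L,\ell)$ in the same way for words of length at most $\ell$.

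A nonempty word $e$ is *neutral* for $L$ if $vev'\in L\Leftrightarrow vv'\in L$ for all words $v,v'$. Every language accepted by a permutation automaton has a neutral word. So does

$$\mathrm{EQ}=\{w\in\{0,1\}^*\mid w\text{ has equally many 0s and 1s}\}.$$

**Theorem 1.** *There are constants $0<c<C$, depending only on $\sigma$ and $U$, such that the following holds for every language $L\ne\emptyset,U^*$ with a neutral word.*

1. *If $L$ is regular, then for all $n\ge n_0(L)$,*
$$\frac{c\,n^3}{\log s(L)}\le\log T_n(L)\le\frac{C\,n^3}{\log s(L)}.$$
2. *If $L$ is not regular, then $\log T_n(L)\le Cn^3/\log n$ for infinitely many $n$.*
3. *If $L=\mathrm{EQ}$, then $cn^3/\log n\le\log T_n(L)\le Cn^3/\log n$ for all large $n$.*

For example, counting 1s modulo a prime $p$ requires $p$ probabilistic states (Ambainis & Freivalds, 1998), so its exponent is $\Theta(n^3/\log p)$. Testing whether a binary word has exactly $r$ ones requires between $\Omega(\log r)$ and $O(\log^2r)$ states (Rabin, 1963; Freivalds, 1982), so its exponent is $\Theta(n^3/\log\log r)$. Thus the size of the minimal deterministic automaton does not determine the answer. Theorem 1 is the combination of corollaries 1 and 2 below.

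The closest earlier results are the definiteness and regularity theorems of Rabin (1963), Maass and Orponen (1998), Maass and Sontag (1999), and Ben-Hur, Roitershtein, and Siegelmann (2004). For the languages in part 1, the Doeblin argument of Maass and Sontag gives $\log T_n(L)=O(n^3)$, with no improvement as $L$ becomes more complex.

In the other direction, one can replicate the gates of a threshold net with small integer weights, in the manner of von Neumann (1956). This loses a power of the number of gates in the exponent. For general automata, the number of gates is itself a power of the number of states (Alon, Dewdney, & Ott, 1991). Sparse codes are known to give robust storage in noisy circuits and neural nets (Taylor, 1968; Chaudhuri & Fiete, 2017), and we use this idea. We are not aware of earlier bounds, in either direction, with the logarithmic dependence in theorem 1.

## 2 A Constraint on the Input Length

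The result of this section applies to arbitrary weights. Put $S=n\sum_{i,j}W_{ij}^2$, so that $S\le n^3$ when the weights lie in $[-1,1]$.

**Theorem 2.** *Let $e$ be neutral for $L$, and let the integer $\ell$ be sufficiently large in terms of $|e|$. If a net of the form 1.1 recognizes $L$ up to length $\ell^5$, then*
$$\log s(L,\ell)\le C_0S/\log\ell,$$
*where $C_0$ is an absolute constant.*

**Corollary 1.** *The upper bounds in theorem 1 hold.*

**Proof.** Automata with a given number of states form a compact set, and correctness on a given word is a closed condition. For regular $L$, therefore, $s(L,\ell)=s(L)\ge2$ for all large $\ell$. Let $\ell$ be the least integer above $\exp(C_0n^3/\log s(L))$. For large $n$, theorem 2 gives $T_n(L)<\ell^5$.

Call $v,v'$ *$\ell$-dissimilar* if there is a word $w$ such that $vw,v'w$ have length at most $\ell$ and exactly one of them lies in $L$. A nonregular language has at least $\ell/2$ pairwise $\ell$-dissimilar words for infinitely many $\ell$ (Karp, 1967; Kaņeps & Freivalds, 1990). In an automaton with error at most $1/4$, such words lead to distributions at mutual $\ell_1$ distance at least 1. Rabin's volume argument then gives $3^{s(L,\ell)}\ge\ell/2$.

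For these $\ell$, when large, we conclude that $T_n(L)<\ell^5$ whenever $2C_0n^3<\log\ell\,\log\log\ell$. The largest such $n$ satisfies $\log\ell=O(n^3/\log n)$, which proves part 2. For EQ, the words $0^i$ with $i\le\ell/2$ are dissimilar for every $\ell$, so a suitable $\ell$ can be chosen for every large $n$. ∎

### 2.1 Two General Facts

The first fact says that a jump to a nearby state is hardly noticed if it occurs at a random moment of a long wait. We let a stochastic kernel $K$ act on functions by $Kf(x)=\int f(y)K(x,dy)$.

**Lemma 1.** *Let $r$ be a measurable map of the state space into itself, and put $Jf=f\circ r$. Suppose that*
$$(JKf-Kf)^2\le\Gamma\,\bigl(K(f^2)-(Kf)^2\bigr)\tag{2.1}$$
*for all bounded measurable $f$. Let $t\in\{0,\dots,j-1\}$ and $t'\in\{1,\dots,j\}$ be independent and uniform. Then for every $x$ and every measurable $f$ with values in $[0,1]$,*
$$\mathbb E\,\bigl|K^tJK^{t'}f(x)-K^{t+t'}f(x)\bigr|\le\sqrt{2\Gamma/j}.$$

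**Proof.** Put $v(t,t')=K^t\bigl((K^{t'}f)^2\bigr)(x)\in[0,1]$. Apply inequality 2.1 to $K^{t'-1}f$, then apply $K^t$ and Jensen's inequality. The result is
$$\bigl|K^tJK^{t'}f(x)-K^{t+t'}f(x)\bigr|^2\le\Gamma\,\bigl(v(t+1,t'-1)-v(t,t')\bigr).$$
For each fixed value of $t+t'$, the right sides telescope to at most $\Gamma$. There are fewer than $2j$ such values and $j^2$ pairs. Hence the mean square is at most $2\Gamma/j$. ∎

The second fact is a special case of Sudakov's inequality. We include its short proof.

**Lemma 2.** *For every $\beta>0$, the cube $[-1,1]^n$ can be divided into at most $\exp(16S/\beta^2)$ measurable cells so that $|W(x-x')|\le\beta$, in Euclidean norm, for $x,x'$ in the same cell.*

**Proof.** The image of the cube under $W$ lies in an ellipsoid whose semiaxes satisfy $\sum a_i^2=S$. Put $\rho=\beta/\sqrt8$, and project onto the axes with $a_i>\rho$. The discarded component has norm at most $\rho$.

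Choose a maximal $\rho$-separated set in the projected ellipsoid. The balls of radius $\rho/2$ about its points are disjoint and lie in that ellipsoid enlarged by the factor $3/2$. The number of points is thus at most
$$\prod_{a_i>\rho}3a_i/\rho\le\exp(2S/\rho^2),$$
because $\log(3y)\le2y^2$ for $y\ge1$. Assign each $x$ to the point nearest the projection of $Wx$. Within a cell, $|W(x-x')|^2\le4\rho^2+4\rho^2=\beta^2$. ∎

### 2.2 Proof of Theorem 2

Apply lemma 2 with $\beta^2=\log\ell$. Choose a representative in each cell, and let $r$ send each state to its representative. Let $K$ be the kernel for reading $e$, including all blanks.

We check inequality 2.1 with $\Gamma=\ell$. Start the net from $x$ and from $r(x)$. In the first step, the arguments of $\sigma$ have two gaussian distributions. Their likelihood ratio has mean 1 and variance $\exp(|W(x-r(x))|^2)-1\le\ell$. All later steps follow the same conditional law. So $JKf(x)-Kf(x)$ is the covariance of this ratio with the final value of $f$, and the Cauchy–Schwarz inequality gives 2.1.

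Put $j=450\ell(\ell+1)^2$. We define an automaton whose states are the cells, drawing $t,t'$ afresh each time as in lemma 1.

- To start, run the net on $e^t$ and record the cell reached.
- On a letter $u$, run the net on $e^{t'}ue^t$ from the current representative and record the cell reached.
- To decide, run the net on $e^{t'}$ from the current representative and take its verdict.

On a word $w$ of length at most $\ell$, this automaton runs the net on a word obtained from $w$ by inserting copies of $e$, with at most $\ell+1$ jumps to representatives. The longer word belongs to $L$ exactly when $w$ does. Its length is at most $\ell+2j|e|(\ell+1)\le\ell^5$.

Remove the jumps one at a time. By lemma 1, the acceptance probability changes in total by at most $(\ell+1)\sqrt{2\ell/j}=1/15$. The automaton therefore has error at most $2/5$, and it has at most $\exp(16S/\log\ell)$ states. The majority of 71 independent copies has error at most $1/4$, by Hoeffding's inequality. ∎

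## 3 Construction of Nets That Attain the Bound

**Theorem 3.** *There is a constant $c>0$, depending only on $\sigma$ and $U$, with the following property. Let $\nu$ be a strictly positive distribution on $\{1,\dots,m\}$, $m\ge2$, and let $n\ge n_0(\nu)$.*

*Let $\mathcal A$ be an automaton with state set $\{0,1\}^b$, where $2^b\ge m$, with a start state and a set of accepting states. On a letter $u$, it draws a fresh $\rho$ from $\nu$ and moves from $q$ to $f(q,u,\rho)$. Suppose that $f$ has a boolean circuit of size between $b$ and $\min(2^b,n^c)$.*

*Then some net with $n$ neurons, weights in $[-1,1]$, and $\kappa=O_\nu(n^3)$ has an acceptance probability within $1/12$ of that of $\mathcal A$ on every word of length at most $\exp(cn^3/b)$.*

The main difficulty is that the circuit for $f$ may have $2^b$ gates, whereas we can afford to protect only $O(b)$ bits for the required time. We therefore let the circuit make errors, and use its output only as advice to protected registers. A second difficulty is that the random choices must follow $\nu$ with exponential accuracy.

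### 3.1 Computing with Dense Weights

The net consists of $O(1)$ *modules* of $\Theta(n)$ neurons each. Leftover neurons are unused. We use two parameters $k\le z\le n^{c_1}$. Here $k$ is a power of two exceeding a large constant, and $c_1>0$ is a small constant. We also use a large constant $\Lambda$, and put $\eta=\Lambda^{-4}$. The number of modules will not depend on $\Lambda$. The lower bound on $k$ and the value of $c_1$ are chosen last.

Each module, except for the random source in section 3.4, has a *gain* $g$ that tends to infinity with $n$. A neuron is *disturbed* if its noise exceeds $g/(4\Lambda)$ in absolute value. For large $n$ we have:

> **(∗)** An undisturbed neuron whose drive has absolute value at least $g/(2\Lambda)$ outputs a number within $\eta$ of the sign of its drive.

The probability that more than $\eta N$ of $N$ given neurons are disturbed in one step is at most
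$$2^N\bigl(2e^{-g^2/(32\Lambda^2)}\bigr)^{\eta N}=\exp(-\Omega(Ng^2)).\tag{3.1}$$

*Core modules* have gain $g=c_2n/\sqrt k$, where $c_2$ is small in terms of $\Lambda$. A *failure* occurs if more than a fraction $\eta$ of some core module is disturbed. This has probability $\exp(-\Omega(n^3/k))$ per step. A second kind of failure is defined in section 3.2. Lemmas 3, 4, 6, and 7 describe the net as long as no failure occurs.

For $y\in\mathbb R^k$, write $\|y\|=\frac1k\sum|y_j|$. A *displayed vector* is a fixed linear function of the state, with values in $[-1,1]^k$, whose matrix has absolute column sums $O(k/n)$. Scalars are displayed as constant vectors.

Let $\omega$ range uniformly over a list of $k^4$ vectors in $\{\pm1\}^k$ in which any four coordinates are independent and unbiased. The standard list comes from the polynomials of degree at most 3 over the field with $k$ elements. For real coefficients $\epsilon_j$,
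$$\mathbb E_\omega\Bigl(\sum\epsilon_j\omega_j\Bigr)^4\le3\Bigl(\sum\epsilon_j^2\Bigr)^2.\tag{3.2}$$

**Lemma 3.** *Let $y$ consist of $O(1)$ displayed vectors. Let $B$ be a matrix with $O(k)$ rows and absolute row and column sums $O(1)$, and let $h$ be a vector. Then $O(1)$ core modules, with weights in $[-1,1]$, display $\mathrm{sat}(By+h)$ two steps later with error $O(1/\Lambda)$ in the norm $\|\cdot\|$.*

**Proof.** For $H\in\{1,\Lambda\}$, divide $[-H,H]$ into intervals of length $1/\Lambda$. An *$H$-staircase* for a number $v$ is a group of neurons with drives $g(v-\theta)$, equally many for each midpoint $\theta$. At most one midpoint is closer than $1/(2\Lambda)$ to $v$. By (∗), $H$ times the mean output of the group differs from $H\,\mathrm{sat}(v/H)$ by at most $2/\Lambda+2H\phi$, where $\phi$ is the disturbed fraction of the group.

In the first step we treat each displayed vector $y$ separately. Divide a module into equal groups, one for each $\omega$. Group $\omega$ is a $\Lambda$-staircase for $v(\omega)=\langle\omega,y\rangle/\sqrt k$. Its weights are $O(g\sqrt k/n)$. Let $q(\omega)$ be $\Lambda$ times its mean output. Inequality 3.2 gives $\mathbb Ev^4\le3$, so
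$$\bigl(\mathbb E(q-v)^2\bigr)^{1/2}\le\sqrt3/\Lambda+2/\Lambda+2\Lambda\sqrt\eta\le6/\Lambda.$$
Put $\tilde y_j=\sqrt k\,\mathbb E[\omega_jq(\omega)]$. Since $y_j=\sqrt k\,\mathbb E[\omega_jv(\omega)]$, Bessel's inequality gives $\|\tilde y-y\|\le6/\Lambda$. Each $\tilde y_j$ is a linear form in the neuron outputs with coefficients $O(\Lambda\sqrt k/n)$.

In the second step, use a 1-staircase of $\Theta(n/k)$ neurons for each coordinate of $B\tilde y+h$. The mean outputs display the result. The column sums of $B$ bound the error by $O(1/\Lambda)$, and its row sums bound the weights by $O(g\Lambda\sqrt k/n)$. All weights lie in $[-1,1]$ when $c_2$ is small. ∎

Call a composition of $O(1)$ maps as in lemma 3 *admissible*. Such maps can take the mean of a vector. They can also evaluate, in each coordinate, an expression of bounded size in sums, bounded constants, maxima, and minima, provided each vector coordinate is used $O(1)$ times. To see this, rescale intermediate values and use $\max(v,0)=1+\mathrm{sat}(v-1)$ for $v\le2$.

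Each map in the composition has Lipschitz constant $O(1)$. Thus the admissible maps below can be computed, to any prescribed constant accuracy, in a constant number $\Delta$ of steps. We take $\Delta\ge4$ to be a power of two and call $\Delta$ steps a *round*. *Time $\tau$* refers to the state after $\tau$ rounds.

Our first clock is a sequence memory of the type studied by Amari (1972).

**Lemma 4.** *For $2\le r\le\sqrt k$, a suitably initialized core module, called a ring, displays scalars $y_\mu$, $\mu\in\mathbb Z/r\mathbb Z$, with the following property. After $t$ steps, $y_\mu$ is within $1/20$ of 1 if $\mu\equiv t$, and within $1/20$ of 0 otherwise.*

**Proof.** Label equally many neurons with each $\omega$, and index $r$ of the coordinates of $\omega$ by $\mathbb Z/r\mathbb Z$. Let $y_\mu=\mathbb E[\omega_\mu x]$, where $x$ is the output of a neuron and the mean is over the module. Use the drive $g\sum_\mu y_\mu\omega_{\mu+1}$. The weights are $O(gr/n)$, hence at most 1. Start with $x=\omega_0$.

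Suppose that $\mathbb E(x-\omega_t)^2\le1/400$ after $t$ steps. By Bessel's inequality, $(y_\mu)$ is within Euclidean distance $1/20$ of the $t$th unit vector. By inequality 3.2, the drive differs from $g\omega_{t+1}$ by more than $g/2$ on at most a fraction $48/20^4$ of the module. The next mean square error is at most $4(48/20^4+\eta)+\eta^2\le1/400$. ∎

### 3.2 Registers with Unreliable Advisers

We use expander codes (Sipser & Spielman, 1996). There are constants $d$ and $\alpha>0$ such that, for all large $k$, there is a system of at most $k/2$ subsets of $\{1,\dots,k\}$, called *checks*, with these properties:

- Each position lies in $d$ checks, and each check has at most $4d$ elements.
- Each set $A$ of at most $4\alpha k$ positions meets at least $(1-\frac1{320})d|A|$ checks.

To obtain one, take a lossless expander with $k/4$ right vertices (Capalbo, Reingold, Vadhan, & Wigderson, 2002), and split the right vertices of degree above $4d$.

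A *codeword* is a vector in $\{\pm1\}^k$ whose product over each check is 1. We encode strings of $k/2$ bits as codewords by an injective linear map. This map and its inverse have circuits of size $k^{O(1)}$.

For $y\in[-1,1]^k$, define the *vote* of a check for its position $j$ by combining the numbers $\mathrm{sat}(2y_i)$ at its other positions. We combine them by the operation $(v,v')\mapsto|v+v'|-1$, starting from 1. This operation preserves $[-1,1]$ and agrees with multiplication on $\{\pm1\}$. Let $R(y)_j$ be the saturated sum of the votes for $j$. The map $R$ is admissible.

A set $E$ *spoils* $j$ if at least half of the checks of $j$ meet $E\setminus\{j\}$.

**Lemma 5.** *A set $E$ of at most $2\alpha k$ positions spoils at most $|E|/40$ positions. Distinct codewords have distance greater than $4\alpha$. If $a$ is a codeword and $\|y-a\|\le\alpha$, then $\|R(y)-a\|\le\alpha/10$.*

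**Proof.** Let $E'$ be any set of at most $|E|$ spoiled positions, and put $A=E\cup E'$. By expansion, at most $2d|A|/320\le d|E|/80$ incidences join $A$ to checks that meet $A$ more than once. Each element of $E'$ accounts for at least $d/2$ of them. Hence $|E'|\le|E|/40$, which proves the first claim.

The set on which two codewords differ spoils each of its own elements. It therefore has more than $2\alpha k$ elements, which proves the second claim.

For the third, $E=\{j\mid y_ja_j<1/2\}$ has at most $2\alpha k$ elements, and $R(y)_j=a_j$ unless $E$ spoils $j$. ∎

Put $\delta=\alpha/100$. A displayed vector is *near* a codeword $a$ if it is within $\alpha$ of $a$. It *holds* $a$ if it is within $\alpha/5$, and it *shows* $a$ if it is within $\delta$.

An *adviser* is a layered feedforward threshold circuit with at most $z$ gates and a delay of $D\le z$ rounds. Its first layer reads displayed values. Each gate takes the sign of an affine form whose linear coefficients have absolute sum at most 1. We represent a gate by the mean output of a group of $\Theta(n/z)$ neurons, whose drive is the form times the gain $c_2n/z$. The weights then lie in $[-1,1]$. The $O(k)$ output gates get $\Theta(n/k)$ neurons each, so the outputs are displayed vectors.

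A step is *quiet* if at most a fraction $\eta$ of each group of the adviser is disturbed. Otherwise it is *loud*. We also declare a failure if more than $z^4$ of the last $n$ steps were loud. By inequality 3.1 and the independence of the noise in time, this has probability at most
$$\bigl(nz\exp(-\Omega(n^3/z^3))\bigr)^{z^4}\le e^{-n^3}$$
per step.

In a quiet step, a gate whose form has absolute value at least $1/\Lambda$ is correct to within $3\eta$. In particular, an AND, OR, or majority gate with at most $d$ inputs is correct whenever its correct inputs determine the answer. Its other inputs may lie anywhere in $[-1,1]$. This masking is familiar from metastability-containing circuits (Friedrichs, Függer, & Lenzen, 2018). It lets an adviser select one of two results even when the other is meaningless.

Masking also lets an adviser recover $a$ exactly from a vector that holds $a$. The adviser takes signs, and then $\log_2k$ times replaces each position by the majority of its boolean votes. By lemma 5, the set of wrong or undefined positions shrinks by a factor of 40 each time.

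We say that an adviser with output $Q$ *intends* $a$ at time $\tau$ if $Q(\tau+D)$ shows $a$ whenever the intervening steps are quiet.

Divide time into *blocks* $\{ip,\dots,(i+1)p-1\}$. A *pulse* of period $p$ is a scalar $\pi$, given by an admissible map, that equals 1 at the last time of each block and 0 at the other times.

A *register* is a displayed vector $X$, together with an auxiliary displayed vector $G$. It receives advice $Q$ and a pulse $\pi$. Put
$$\psi(v)=\min(1,\max(0,3v-1)),\qquad\gamma=\psi\Bigl(\frac1k\sum_jG_j\Bigr),\qquad\lambda=\max(\gamma,1-\pi).$$
In each round, the register applies the following admissible map, with error at most $\delta$ in each vector:
$$\begin{aligned}
G'_j&=\min\bigl\{1-\pi,\ \max\bigl(\gamma,\,1-\psi(\|X-Q\|/\alpha)\bigr)\bigr\},\\
X'_j&=\max\bigl\{Q_j-2\lambda,\ \min\bigl(R(X)_j,\,Q_j+2\lambda\bigr)\bigr\}.
\end{aligned}\tag{3.3}$$
Thus $X'=R(X)$ if $\lambda=1$, and $X'=Q$ if $\lambda=0$. In every case, $X'_j$ lies between $R(X)_j$ and $Q_j$. The flag $\gamma$ records whether $X$ has agreed with the advice during the current block. We obtain three rules.

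**(R1)** If $X$ is near $a$, and either $\lambda=1$ or $Q$ shows $a$, then $X$ holds $a$ one round later. Indeed, its new distance is at most $\alpha/10+2\delta\le\alpha/5$. In particular, a register near $a$ holds $a$ at all later times of the same block.

**(R2)** Suppose that $X$ holds $a$ and $Q$ shows $a$ at some time of a block other than its last. Then $X$ holds $a$ at the start of the next block. Indeed, $\|X-Q\|\le\alpha/3$ sets $\gamma=1$ for the rest of the block, and R1 applies.

**(R3)** Suppose that at every time of some block, other than the initial block, $Q$ shows a codeword that $X$ is not near. Then at the start of the next block, $X$ holds the last codeword shown. Indeed, the preceding pulse clears $\gamma$, and $\|X-Q\|\ge2\alpha/3$ keeps it at 0.

**Lemma 6.** *Assume that $p\ge z^6$ and $\Delta pz^6\le n$.*

1. *If $X$ holds $a$ at the start of a block, and the adviser intends $a$ at all later times of that block, then $X$ holds $a$ through the start of the next block.*
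2. *If the adviser intends $a$ throughout $z^6$ or more consecutive blocks, then $X$ holds $a$ at the start of the following block, whatever its earlier content.*

**Proof.** A block with its first and last times removed contains more than $z^4$ disjoint stretches of $D$ rounds. One of them is quiet. Rules R1 and R2 now give part 1.

For part 2, two consecutive blocks among the first $z^6$ are quiet. Throughout the second of these, $Q$ shows $a$. If $X$ is near $a$ at some time of that block, R1 applies repeatedly. Otherwise R3 applies. In both cases $X$ holds $a$ at the start of the next block, and part 1 preserves it from then on. ∎

### 3.3 A Slow Clock

A bounded number of rings provides only periods that are polynomial in $k$, whereas $z$ may be exponential in $k$. We obtain a longer period from a pair of registers with a small adviser.

**Lemma 7.** *If $z^6\le2^{k/2-1}$, then $O(1)$ suitably initialized modules, with no connections from the rest of the net, provide a pulse whose period satisfies $z^6\le p\le z^{O(1)}$.*

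**Proof.** Let $A$ be an integer constant, specified below. Take rings whose periods are $36A$ distinct odd primes in $[k^{1/3},k^{1/2}]$, and one ring of period $2\Delta$. Divide the primes into two equal sets with products $p_1,p_2\ge k^{6A}$, and put $P=p_1p_2$.

The rings determine $\tau$ modulo $2P$. Applying $\psi$ to a minimum of ring readouts gives the indicator of $\tau\equiv-1\pmod{p_1}$, and likewise that of $\tau\equiv-1\pmod{2P}$. The first indicator is the pulse for two registers $X^0,X^1$.

*Phase $i$* consists of the times $iP,\dots,(i+1)P-1$. In this phase $X^{i\bmod2}$ is the *source register*, and the other one is the *target*. The adviser finds the parity of the phase from the rings and decodes a number from the source register. It advises the source register to keep this number, and the target to take its successor modulo $M=2z^6$.

For large $k$, the rings supply at most $k$ bits, and the computation just described takes polynomial time in $k$. So the adviser needs at most $k^A$ gates for an absolute constant $A$, and this fixes $A$. Lemma 6 applies with $k^A$ in place of $z$ and $p_1$ in place of $p$.

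Let $X^0$ initially hold the codeword for 0. Suppose that the source register holds $i\bmod M$ at the start of phase $i$. By R1 and part 1 of lemma 6, it does so throughout the phase. By part 2, the target holds $i+1\bmod M$ at the start of the next phase. This completes an induction on $i$.

Let $a$ be the codeword for $M-1$. Take the minimum of $1-\psi(\|X^1-a\|/\alpha)$ and the indicator of $\tau\equiv-1\pmod{2P}$. Whenever this indicator is 1, $X^1$ is the source register and holds a codeword. Since $M$ is even, the minimum is a pulse of period $p=MP$. ∎

### 3.4 Accurate Random Choices

We call the $\kappa$ steps devoted to one letter a *cycle*.

**Lemma 8.** *There is a constant $C_\nu$ with the following property. Let $n\ge n_0(\nu)$, and let $\kappa$ be a multiple of $2\Delta$ between $C_\nu n^3$ and $n^4$. Then there is a subnet of $O(1)$ modules, with no connections from the rest of the net, that contains a register $Z$ and determines an outcome $\rho\in\{1,\dots,m\}$ in each cycle. Conditionally on the past before the cycle:*

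1. *The law of $\rho$ is within $e^{-n^3}$ of $\nu$ in total variation.*
2. *Except with probability $\exp(-\Omega(n^3/\log m))$, $Z$ holds a fixed codeword $a_\rho$ representing $\rho$ at all times in the second half of the cycle.*

**Proof.** The subnet has its own parameters $k=O(\log m)$ and $z=(mk)^{O(1)}$, and its own clock from lemma 7. Its block length $p$ depends only on $m$. Fix distinct codewords $a_0,a_1,\dots,a_m$. Initially $Z=a_0$, and all coordinates of $G$ are 1. The outcome is $\rho\ge1$ if $Z$ holds $a_\rho$ at the middle of the cycle. If there is no such $\rho$, the outcome is $m$.

*The random source.* One module has drive zero. Let $\zeta$ be the sum of its outputs, standardized to mean 0 and variance 1. Since $\sigma$ has different limits at $\pm\infty$, each output has positive variance, and $\zeta$ is asymptotically normal.

For thresholds $\theta_1<\dots<\theta_{m-1}$, take $m-1$ groups of $\Theta(n/m)$ neurons. Group $i$ receives this sum with unit weights, and has drive $\Theta(\sqrt n)(\zeta-\theta_i)$. The source *offers* $\rho$ if the mean of group $i$ is at least $1/2$ for $i<\rho$ and at most $-1/2$ for $i\ge\rho$.

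Let $\Phi$ be the normal distribution function, and put $\theta_0=-\infty$ and $\theta_m=\infty$. The source offers $\rho$ with probability $\Phi(\theta_\rho)-\Phi(\theta_{\rho-1})+o(1)$. Define $\theta^*$ by $\Phi(\theta_i^*)=\nu(\{1,\dots,i\})$. We let $\theta$ range over a small fixed cube centered at $\theta^*$. All estimates are uniform on this cube, and each $\rho$ is offered with probability at least $\nu(\rho)/2$. The offer at time $\tau\ge1$ is independent of $Z(\tau)$ and of all earlier offers and contents of $Z$.

*The adviser.* For each $\rho\ge1$, one gate tests the affine inequality $\|Z-a_\rho\|=1-\langle Z,a_\rho\rangle/k<\alpha/2$. The adviser selects $\rho$ if this test succeeds, or if the source offers $\rho$ and no *other* test succeeds. It outputs the codeword of the selected value. Masking gives three facts:

- If $Z$ holds $a_\rho$, the adviser intends $a_\rho$, whatever the source does.
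- If $Z$ is near $a_\rho$ and the source offers $\rho$, the adviser intends $a_\rho$, even if test $\rho$ is undecided.
- If $Z$ is near none of $a_1,\dots,a_m$ and the source offers $\rho$, the adviser intends $a_\rho$.

Say that $Z$ has *settled* once it holds one of $a_1,\dots,a_m$ at the start of a block. By the first fact, R1, and lemma 6, it then keeps this codeword until a failure occurs or the cycle ends.

*Restarting.* Let $x^\circ$ be the vector of signs of the drives that the subnet's initial state produces on a blank. On each nonblank symbol, add the bias $Hx^\circ$, with $H$ large. Undisturbed neurons then output values within $\eta$ of $x^\circ$. The preceding lemmas use only property (∗), so they apply as though this step had begun in the initial state.

As $H\to\infty$, the resulting state tends to $x^\circ$ in probability, uniformly in the past. The law of the next step is continuous in the state, in total variation. For large $H$, the rest of the cycle is therefore within $e^{-n^3}$ of a run that is exactly at $x^\circ$ after its first step. It remains to analyze that run.

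*Settling.* Put $\chi(\tau)=\rho$ if $Z(\tau)$ is near $a_\rho$ with $\rho\ge1$. Put $\chi(\tau)=1$ if there is no such $\rho$. Divide the blocks into consecutive triples. Call a triple *favorable* if its last two blocks are quiet and the source offers $\chi(\tau)$ at each of their times $\tau$. Conditionally on earlier triples, this has probability at least $(\min_\rho\nu(\rho)/2)^{2p}-o(1)$, a positive constant.

We claim that, barring failure, $Z$ has settled after a favorable triple. In its third block, $Q(\tau)$ shows $a_{\chi(\tau-D)}$. Let $\tau^*$ be the last time of that block. If $Z$ is never near any of $a_1,\dots,a_m$ during the block, R3 proves the claim. Otherwise let $\tau_1$ be the first time in the block at which it is near one of them, say $a_\rho$. By R1 it stays near $a_\rho$ through $\tau^*$. There are two cases.

- If $\tau_1\le\tau^*-D$, then $Q(\tau^*)$ shows $a_\rho$, and R1 applies.
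- If $\tau_1>\tau^*-D$, then $Q$ shows $a_1$ from $\tau_1$ through $\tau^*$, since $p>2D$. Now R1 applies if $\rho=1$, and R3 applies if $\rho\ne1$.

This proves the claim. For large $C_\nu$, the first half of the cycle contains a favorable triple except with probability $e^{-n^3}$. Adding the probability of a failure gives part 2.

*Tuning.* With probability $1-o(1)$, the cycle has no failure, its first two blocks are quiet, and the source makes an offer at each of their times $\tau\ge1$. Then $Z$ holds $a_0$ throughout these two blocks, because initially $\gamma=1$. By R3, it settles on the value offered at time $2p-1-D$.

Let $F_i(\theta)$ be the probability that the outcome is at most $i$. We have shown that $F_i(\theta)=\Phi(\theta_i)+o(1)$ uniformly on the cube. Also, $F_i$ is continuous, since $\theta$ only shifts the means of finitely many gaussian variables. For large $n$, the function $F_i-\Phi(\theta^*_i)$ is negative on the face of the cube where $\theta_i$ is least, and positive on the opposite face. By the Poincaré–Miranda theorem, these $m-1$ functions have a common zero. For that $\theta$, the outcome has exactly the law $\nu$, which proves part 1. ∎

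### 3.5 Proof of Theorem 3

We use the subnet of lemma 8, two further registers $X^0,X^1$ with an adviser, and a clock for these registers from lemma 7. This clock is never restarted. Choose $\kappa=\Theta_\nu(n^3)$ as in lemma 8 and divisible by $2\Delta p$, where $p$ is the period of this clock.

A fixed finite automaton records the last nonblank symbol and the parity of the number of letters read. It is a recurrent net of $O(1)$ threshold gates (Minsky, 1967). We represent each gate by the mean of a core module. By (∗), it works correctly until a failure occurs.

In cycle $i\ge1$, the register $X^{i\bmod2}$ is the target, and the other is the source register. The adviser decodes a state $q$ from the source register, reads the current letter $u$, and decodes $\rho$ from $Z$. It advises the source register to keep $q$ and the target to take $f(q,u,\rho)$.

The size $z$ of this adviser is polynomial in $k$, $m$, and the circuit size of $f$. We can therefore choose $k=\Theta(b)$ with $k\ge2b$ and $z^6\le2^{k/2-1}$. If $c$ is small and $n$ is large, then also $z\le n^{c_1}$.

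Let $X^0$ initially hold the start state $q_0$. Let $\rho_i$ be the outcome of cycle $i$, and put $q_i=f(q_{i-1},u_i,\rho_i)$. Suppose that no failure and no exception in part 2 of lemma 8 occurs. We show by induction that the target holds $q_i$ at the end of cycle $i$.

At the start of the cycle, the source register holds $q_{i-1}$. The letter and the parity are available at every time of the cycle except the first. By R1 and part 1 of lemma 6, the source register keeps $q_{i-1}$. Throughout the second half of the cycle, the adviser therefore intends $q_i$ for the target. This half contains at least $z^6$ blocks, so part 2 of lemma 6 completes the induction.

The net accepts if the register designated by the parity holds an accepting state of $\mathcal A$. On a word of length $T$, the sequence $(\rho_i)$ is within $Te^{-n^3}$, in total variation, of independent samples from $\nu$. The excluded events have total probability at most $T\kappa\exp(-\Omega(n^3/b))$. For small $c$, large $n$, and $T\le\exp(cn^3/b)$, the sum of these bounds is below $1/12$. ∎

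**Corollary 2.** *The lower bounds in theorem 1 hold.*

**Proof.** Let $L$ be regular, and take an automaton with $s=s(L)$ states and error at most $1/4$. Add a start state that is correct on the empty word, and draw a verdict bit with each transition. This gives an automaton with $2s+1$ states and a set of accepting states.

Each of its transitions can be sampled by comparing one uniform number in $[0,1]$ with cumulative probabilities. These probabilities, together with the point $1/2$, cut $[0,1]$ into $m=O(s^2)$ intervals. Let $\nu$ be given by their lengths. The resulting transition table has a circuit of size $s^{O(1)}$. After padding the states, theorem 3 applies with $b=O(\log s)$. The error of the net is at most $1/4+1/12=1/3$.

For EQ we use fingerprinting (Freivalds, 1977), with $\nu$ a fair coin. Let $r=\lceil C_1\log n\rceil$. During the first $r$ letters, the automaton keeps the exact difference between the numbers of 0s and 1s. It also collects $r$ coin tosses, which specify a uniform integer $M\in[2^r,2^{r+1})$. Afterward it keeps the difference modulo $M$. It accepts when the stored value is zero.

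Only a nonzero difference $N$ can cause an error. Every positive integer $j$ divides $M$ with probability at most $2/j$. For $|N|\le e^{n^3}$, it follows that
$$\Pr[M\text{ divides }N]\cdot r\log2\le\mathbb E\log\gcd(M,N)\le2\sum_{\substack{p\mid N\\ p\text{ prime}}}\frac{\log p}{p-1}=O(\log n).$$
Here Mertens's estimate handles the primes up to $n^3$, and the larger primes contribute $O(1)$. For large $C_1$, the error is at most $1/4$. The automaton has $\Theta(\log n)$ bits and a circuit of size $(\log n)^{O(1)}$, so theorem 3 applies. ∎

**Remark.**

1. Theorem 1 is false without some hypothesis such as the neutral word. For a definite language, replicating the gates of the feedforward net of Maass and Sontag gives $T_n(L)=\infty$ for large $n$.
2. Theorem 2 uses only the sum of the squared weights. Hence theorem 1 remains true if only the mean square weight is required to be at most 1.
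3. The upper bounds hold for every $\kappa$. The construction uses $\kappa$ of order $n^3$, and we make no claim that it can be matched with $\kappa=1$.

## 4 Conclusions

For regular languages with a neutral word, we have determined how long a large net with bounded weights can withstand gaussian noise, up to a constant factor in the exponent that does not depend on the language. The logarithm of the greatest input length, multiplied by the number of memory bits of the smallest probabilistic automaton, is of order $n^3$.

On the negative side, this strengthens the bound from Doeblin's condition by a factor in the exponent that grows with the complexity of the language. On the positive side, it shows that no further strengthening is possible beyond a constant. The nets that attain the bound use their own noise as the source of their random choices.
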